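# On Piecewise Linear Approximation in Multiobjective Programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $M\subset R^k$ be a pointed closed convex cone with nonempty interior. We determine which $M$-convex, $M$-continuous functions on a convex body of $R^n$ are limits of piecewise linear $M$-convex functions. They are exactly those whose distributional Hessian lies in the minimal tensor product of $M$ and the positive semidefinite cone. All such functions pass this test if and only if $n=1$ or $M$ is simplicial. In every other case, the continuous ones that pass it are nowhere dense. For functions of bounded curvature, we find the least quadratic regularization that ensures approximability for all cones. The same test describes the limits of single-valued perturbation functions of linear multiobjective programs and, for a pointed constraint cone, the limits of piecewise linear homogeneous multipliers. As a consequence, some convex bodies in $R^3$ with $K_1+K_2=K_3+K_4$ cannot be approximated by polytopes satisfying the same equation.

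**Key Words.** $M$-convexity, $M$-continuity, piecewise linear functions, simplicial cones, perturbation functions, homogeneous multipliers.

## 1. Introduction

Let $X$ be a convex body in $R^n$, that is, a compact convex set with interior points. A real lower semicontinuous convex function on $X$ is the supremum of its affine minorants. Taking finitely many of them at a time gives an increasing sequence of piecewise linear convex functions converging to it. This consequence of duality makes a convex program a limit of linear programs, and it underlies cutting-plane methods.

Suppose now that the values lie in $R^k$, ordered by a pointed closed convex cone $M$ with nonempty interior. Luc (Ref. 1) built a duality theory for $M$-convex, $M$-continuous functions. Besides vectors and matrices, he admitted as dual variables an infinite-dimensional cone $Y^+$ of homogeneous $M$-convex functions. One would like to have finite models of these data and dual variables, as in the scalar theory. This leads to the following problem.

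**Problem A.** Given an $M$-convex, $M$-continuous function $f$ on $X$, find piecewise linear $M$-convex functions converging to $f$.

If $M$ is simplicial, that is, generated by a basis, one can work componentwise. For other cones, affine minorants still exist (Zowe, Ref. 2), but finitely many of them need not have a least upper bound.

We prove that Problem A is solvable if and only if the distributional Hessian of $f$ lies in the cone generated by the maps

$$v\mapsto\langle \xi,v\rangle^2a,\qquad \xi\in R^n,\quad a\in M.$$

This is Theorem 3.1. For $n\ge2$, the condition is a real restriction for every nonsimplicial cone, polyhedral or not. For instance, a piecewise linear matrix-convex function on the unit disk differs somewhere from $xx^T$ by at least $1/8$ in spectral norm, however many pieces it has. Section 4 measures the obstruction sharply and shows that quadratic pieces remove it. Section 5 treats perturbation and dual functions. Section 6 identifies the closure of the piecewise linear members of $Y^+$ when the constraint cone is pointed.

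Earlier work on polyhedral approximation in vector optimization concerns image sets (see Ulus, Ref. 3), and it does not produce $M$-convex functions. Choné and Le Meur (Ref. 4) found an obstruction to approximating scalar convex functions on prescribed meshes. Their obstruction disappears when the mesh is free, whereas ours does not.

The principle that limits of polyhedral objects inherit a constraint from their singular sets appears in Petrunin's work on Riemannian metrics (Ref. 5). The closest negative result is due to Chen and is recalled in Section 4 of Ref. 6: for a nonsimplicial cone, the identity is not a locally uniform limit of monotone maps with finite range. The necessity half of Theorem 3.1 is a second-order counterpart of this fact.

The closest positive result is that of Ambrosio, Brena, and Conti (Ref. 7). They approximate scalar functions in Hessian–Schatten energy by orienting a mesh along the eigenvectors of the Hessian. The components of a vector function generally have no common eigenvectors. We use instead Nash's idea of removing rank-one terms by rapid oscillations (Ref. 8), and we realize the oscillations as maxima of interpolants on one fixed mesh. The classification of cones in Theorem 4.1 also uses a theorem of Aubrun, Lami, Palazuelos, and Plávala (Ref. 9).

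## 2. Preliminaries

Throughout, $X$ and $M$ are as in Section 1, and $y\le z$ means $z-y\in M$. We fix $e\in\operatorname{int}M$ and put

$$\|y\|=\min\{t\ge0:-te\le y\le te\}.$$

The Euclidean norm is written $|\cdot|$. The dual cone $M^*$ has nonempty interior. Each nonzero $\mu\in M^*$ can be scaled so that $\langle\mu,e\rangle=1$, and then $|\langle\mu,y\rangle|\le\|y\|$.

**Definition 2.1.** (*Ref. 1*). A function $f:X\to R^k$ is $M$-convex if

$$f(tx+(1-t)x')\le tf(x)+(1-t)f(x'),\qquad x,x'\in X,\quad 0<t<1.$$

It is $M$-continuous if, for each $x_0\in X$ and $\epsilon>0$, one has $f(x)\ge f(x_0)-\epsilon e$ for all $x\in X$ near $x_0$.

Thus, $f$ is $M$-convex exactly when all the functions $\langle\mu,f\rangle$, $\mu\in M^*$, are convex. If $f$ is $M$-continuous, these functions are lower semicontinuous. Since $M^*$ contains a basis, $M$-convex functions are continuous on $\operatorname{int}X$, and a pointwise convergent sequence of them converges locally uniformly there (Ref. 10, Theorems 10.1 and 10.8).

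**Definition 2.2.** A function is piecewise linear if it is continuous and agrees at every point with one of finitely many affine functions, called its pieces.

For each pair of distinct pieces, choose a hyperplane containing the set where they agree. By connectedness, the function is affine on each of the cells into which these hyperplanes cut $X$.

Let $\mathcal Q$ be the space of quadratic maps

$$Q(v)=\sum_{\alpha,\beta=1}^n v_\alpha v_\beta Q_{\alpha\beta},\qquad Q_{\alpha\beta}=Q_{\beta\alpha}\in R^k.$$

We equip it with

$$\|Q\|=\max_{|v|=1}\|Q(v)\|,\qquad \langle W,Q\rangle=\sum_{\alpha,\beta}\langle W_{\alpha\beta},Q_{\alpha\beta}\rangle.$$

The map $v\mapsto\langle\xi,v\rangle^2a$ is denoted by $a\xi^2$. Define

$$\mathcal Q^+=\{Q\in\mathcal Q:Q(R^n)\subset M\},$$

$$\mathcal S=\{\text{finite sums of maps }a\xi^2,\text{ with }a\in M,\ \xi\in R^n\}.$$

Clearly, $\mathcal S\subset\mathcal Q^+$, and $\mathcal Q^+$ consists of the $M$-convex members of $\mathcal Q$.

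**Lemma 2.1.** The cone $\mathcal S$ is closed. Its dual cone consists of the quadratic maps with values in $M^*$. If $q$ is a positive definite real quadratic form, then $qe\in\operatorname{int}\mathcal S$.

**Proof.** The second assertion follows from

$$\langle W,a\xi^2\rangle=\langle W(\xi),a\rangle.$$

Fix $\mu\in\operatorname{int}M^*$. The maps $a\xi^2$ with $a\in M$, $\langle\mu,a\rangle=1$, and $|\xi|=1$ form a compact generating set of $\mathcal S$. Pairing any of them with $|\cdot|^2\mu$ gives $1$. Hence, $\mathcal S$ is closed.

Given a nonzero $W\in\mathcal S^*$, choose $\xi$ with $W(\xi)\ne0$, so small that $q-\langle\xi,\cdot\rangle^2\ge0$. Then,

$$\langle W,qe\rangle\ge\langle W(\xi),e\rangle>0.$$

This proves the last assertion. □

**Lemma 2.2.** One has $\mathcal S=\mathcal Q^+$ if and only if $n=1$ or $M$ is simplicial.

**Proof.** Theorem A of Ref. 9 states that the minimal and maximal tensor products of two finite-dimensional pointed closed convex cones with nonempty interiors coincide exactly when one of the cones is simplicial. The minimal product is generated by the tensor products of elements of the two cones. The maximal product consists of the tensors on which all products of positive functionals are nonnegative.

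For $M$ and the cone of positive semidefinite forms on $R^n$, these products are $\mathcal S$ and $\mathcal Q^+$. The second cone is simplicial only for $n=1$. □

For a $C^2$ function $f$, we write $f''(x)$ for the quadratic map $v\mapsto\partial_v^2f(x)$.

**Definition 2.3.** A continuous function $f$ from an open set $\Omega\subset R^n$ into $R^k$ satisfies Condition (S) if

$$H(f,\chi):=\int\chi''(x)f(x)\,dx\in\mathcal S,\qquad\text{for all }\chi\in C_c^\infty(\Omega),\ \chi\ge0.$$

For $C^2$ functions, this means that $f''(x)\in\mathcal S$ everywhere. In general, by Lemma 2.1, it means that

$$\sum_{\alpha,\beta}\partial_\alpha\partial_\beta\langle W_{\alpha\beta},f\rangle\ge0\tag{1}$$

as a distribution, for every quadratic map $W$ with values in $M^*$. By comparison, $M$-convexity on an open convex set requires (1) only for the maps $W=\mu\xi^2$, with $\mu\in M^*$. Equivalently, it requires only that $H(f,\chi)\in\mathcal Q^+$.

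## 3. Approximation Theorem

**Lemma 3.1.** A piecewise linear $M$-convex function $p$ on $X$ satisfies (S) on $\operatorname{int}X$.

**Proof.** Let $F$ be a common facet of two cells, with unit normal $\xi_F$, and let $x_F\in F$. The piece on the positive side of $F$ minus the piece on the negative side vanishes on $F$. It therefore equals $\langle\xi_F,x-x_F\rangle a_F$ for some $a_F\in R^k$. Convexity along a normal line gives $a_F\in M$.

The derivative $\partial_vp$ is constant on each cell and jumps by $\langle\xi_F,v\rangle a_F$ across $F$. Integration by parts yields

$$H(p,\chi)=\sum_F\Big(\int_F\chi\Big)a_F\xi_F^2\in\mathcal S.\qquad\square$$

For the converse, we use the Freudenthal triangulation of mesh $h$. It is cut out by the hyperplanes

$$x_\alpha\in h\mathbb Z,\qquad x_\alpha-x_\beta\in h\mathbb Z\quad(\alpha<\beta).$$

The vertices of each simplex form a path in $h\mathbb Z^n$ which takes one step of length $h$ in each coordinate direction. In particular, the simplex has diameter $h\sqrt n$. Let $I_hG$ be the function that is affine on each simplex and equals $G$ at the vertices. Put

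$$q(x)=\sum_\alpha x_\alpha^2+\sum_{\alpha<\beta}(x_\alpha-x_\beta)^2,\qquad\delta=n^{-3/2}.$$

The function $I_hq$ is obtained by replacing each square $t^2$ with its broken-line interpolant on $h\mathbb Z$. Consequently, its normal derivative jumps by at least $2h$ across every facet.

**Lemma 3.2.** Let $\epsilon>0$. Suppose that $G$ is $C^2$ on the ball $|x-x_0|\le h\sqrt n$ and satisfies

$$\|G''(x)-2\epsilon qe\|\le\delta\epsilon\tag{2}$$

there. Then, $I_hG$ is $M$-convex on some ball around $x_0$.

**Proof.** Let $\mu\in M^*$, with $\langle\mu,e\rangle=1$. Taylor's formula gives

$$\langle\mu,G\rangle=\epsilon q+\ell+r,$$

where $\ell$ is affine and $|r|\le n\delta\epsilon h^2/2$ on the given ball. This ball contains all the simplices that contain $x_0$.

On each such simplex, every partial derivative of $I_hr$ is a difference of two vertex values divided by $h$. Hence,

$$|\nabla I_hr|\le n^{3/2}\delta\epsilon h=\epsilon h.$$

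It follows that the normal derivative of $I_h\langle\mu,G\rangle$ has nonnegative jumps across all facets containing $x_0$.

Take a ball around $x_0$ which meets no other facets. In this ball, $I_h\langle\mu,G\rangle$ is convex along the lines that are transversal to the facets and avoid faces of lower dimension. By continuity, it is convex along all lines. □

**Proposition 3.1.** Suppose that $f$ is $C^2$ near $X$ and that $f''(x)\in\operatorname{int}\mathcal S$ for all $x\in X$. For all small $h>0$, there is a piecewise linear $M$-convex function $p$ on $X$, with $O(h^{-n})$ pieces, such that

$$\max_X\|p-f\|=O(h^2).$$

**Proof.** Choose $\epsilon>0$ and a compact neighborhood $X'$ of $X$ such that

$$E(x):=f''(x)-2\epsilon qe\in\mathcal S,\qquad x\in X'.$$

Cover $X'$ by finitely many open sets, on each of which $E$ differs by less than $\delta\epsilon/4$ from a fixed element of $\mathcal S$. Decompose these elements into maps $a\xi^2$, and take a subordinate smooth partition of unity. This gives finitely many vectors $a_i\in M$, unit vectors $\xi_i$, and smooth functions $c_i\ge0$. After adding a small constant to each $c_i$, we have

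$$c_i>0,\qquad\Big\|E(x)-\sum_ic_i(x)a_i\xi_i^2\Big\|\le\delta\epsilon/2,\qquad x\in X'.\tag{3}$$

These data are now fixed. All constants below are independent of $h$ and of the point considered. We take $h$ so small that $X'$ contains every point within $h\sqrt n$ of $X$.

For $j\in\mathbb Z$, set

$$g_{ij}(x)=-\tfrac12c_i(x)\big(\langle\xi_i,x\rangle-jh\big)^2,$$

and define

$$p=I_hf+\sum_i\Big(\max_{j\in\mathbb Z}I_hg_{ij}\Big)a_i.\tag{4}$$

First, we locate the maximizing indices. Let $x\in X$ have barycentric coordinates $\lambda_z$ with respect to the vertices $z$ of a simplex containing it. Then,

$$I_hg_{ij}(x)=-\tfrac12\sum_z\lambda_zc_i(z)\big(\langle\xi_i,z\rangle-jh\big)^2.$$

As a function of $jh$, this is a strictly concave parabola. Its vertex is a weighted mean of the numbers $\langle\xi_i,z\rangle$. Thus, the maximum in (4) is attained, and every maximizing index satisfies

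$$|\langle\xi_i,x\rangle-jh|\le(\sqrt n+\tfrac12)h.\tag{5}$$

Only a bounded number of indices occur on each simplex, and $O(h^{-n})$ simplices meet $X$. Hence, $p$ is piecewise linear with $O(h^{-n})$ pieces. By (5), each maximum in (4) is $O(h^2)$. Since $I_hf-f=O(h^2)$, the error estimate follows.

Next, we prove convexity. Fix $x_0\in X$, choose maximizing indices $j(i)$ at $x_0$, and put

$$G=f+\sum_ig_{i,j(i)}a_i.$$

Since $I_h$ is linear and $a_i\in M$,

$$I_hG\le p\ \text{ on }X,\qquad I_hG(x_0)=p(x_0).\tag{6}$$

For $|x-x_0|\le h\sqrt n$, relation (5) shows that $t_i=\langle\xi_i,x\rangle-j(i)h$ is $O(h)$. Moreover,

$$g_{i,j(i)}''(x)(v)=-c_i(x)\langle\xi_i,v\rangle^2-2t_i\,\partial_vc_i(x)\langle\xi_i,v\rangle-\tfrac12t_i^2\,\partial_v^2c_i(x).$$

Together with (3), this gives

$$\|G''(x)-2\epsilon qe\|\le\delta\epsilon/2+O(h).$$

So, for small $h$, condition (2) holds for every choice of $x_0$. By Lemma 3.2 and (6),

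$$p(x_0+v)+p(x_0-v)\ge I_hG(x_0+v)+I_hG(x_0-v)\ge2p(x_0),$$

whenever $v$ is small and $x_0\pm v\in X$.

For $\mu\in M^*$, the restriction of $\langle\mu,p\rangle$ to any segment of $X$ is therefore a broken line with nondecreasing slopes. Thus, $p$ is $M$-convex. □

**Remark 3.1.** The proposition reaches error $\eta$ with $O(\eta^{-n/2})$ pieces, and this order is optimal. Indeed, $\langle\mu,f\rangle$ is strongly convex for nonzero $\mu\in M^*$. The full-dimensional regions where an $M$-convex approximant equals a given piece are convex, so each has diameter $O(\sqrt\eta)$.

**Theorem 3.1.** Let $f$ be $M$-convex and $M$-continuous on $X$. The following statements are equivalent:

(a) $f$ is the pointwise limit on $\operatorname{int}X$ of a sequence of piecewise linear $M$-convex functions;

(b) $f$ satisfies (S) on $\operatorname{int}X$;

(c) there are piecewise linear $M$-convex functions $p_1\le p_2\le\cdots\le f$ converging to $f$ at every point of $X$.

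If $f$ is continuous, the convergence in (c) can be made uniform.

**Proof.** Clearly, (c) implies (a). The convergence in (a) is locally uniform, so (b) follows from Lemma 3.1 and the closedness of $\mathcal S$.

Assume (b). We may suppose that $0\in\operatorname{int}X$ and $f(0)=0$. For $0<r<1$, the function

$$f_r(x)=f(rx)/r$$

is continuous and satisfies (S) near $X$. By convexity,

$$f_r\le f_{r'}\le f\ \text{ on }X,\qquad r<r'<1.$$

Since each $\langle\mu,f\rangle$, $\mu\in M^*$, is lower semicontinuous, $f_r\to f$ pointwise on $X$ as $r\uparrow1$. The convergence is uniform if $f$ is continuous.

Let $\rho$ be a nonnegative smooth mollifier with small support. Near $X$,

$$(f_r*\rho)''(x)=H(f_r,\rho(x-\cdot))\in\mathcal S.$$

By Lemma 2.1, Proposition 3.1 applies to $f_r*\rho+\eta|x|^2e$ for every $\eta>0$. Hence, $f_r$ is a uniform limit on $X$ of piecewise linear $M$-convex functions.

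Take $r_j\uparrow1$, and choose such functions $\tilde p_j$ with $\|\tilde p_j-f_{r_j}\|\le3^{-j}$. For $p_j=\tilde p_j-2\cdot3^{-j}e$, we have

$$p_j\le f_{r_j}-3^{-j}e\le f_{r_{j+1}}-3^{-j}e\le p_{j+1}.$$

Moreover, $p_j-f_{r_j}\to0$ uniformly. This proves (c) and the last assertion. □

We call $f$ *approximable* if it has these properties.

## 4. Role of the Ordering Cone

**Theorem 4.1.** Every $M$-convex, $M$-continuous function on $X$ is approximable if and only if $n=1$ or $M$ is simplicial. In all other cases, the continuous approximable functions form a closed, nowhere dense subset of the continuous $M$-convex functions, with the uniform metric.

**Proof.** If $\mathcal S=\mathcal Q^+$, then $M$-convexity implies (S). Otherwise, any $Q\in\mathcal Q^+\setminus\mathcal S$ is an $M$-convex function violating (S). The first assertion now follows from Lemma 2.2 and Theorem 3.1.

The continuous approximable functions are the uniform closure of the piecewise linear $M$-convex ones. For each of the latter, say $p$, and each $t>0$, the function $p+tQ$ has Hessian $2tQ\notin\mathcal S$ on an open set. So, the closure has no interior point. □

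**Example 4.1.** Let $M$ be the positive semidefinite cone in the symmetric matrices of order $n\ge2$. Take $e=I$, so that $\|\cdot\|$ is the spectral norm. The function $f(x)=xx^T$ is $M$-convex. The map

$$W(\xi)=|\xi|^2I-\xi\xi^T$$

has values in $M^*=M$, but

$$\langle W,f''\rangle=2n-n(n+1)<0.$$

Hence, $f$ is not approximable.

For an explicit bound, let $X$ be the unit disk in $R^2$, and let $\chi=(1-|x|^2)^2$. Since $\chi$ and its gradient vanish on the boundary, dilation and smoothing allow its use as a test function in (1). For any piecewise linear $M$-convex $p$, we get

$$\int_X\langle(\Delta\chi)I-\nabla^2\chi,\ p-f\rangle\ge2\int_X\chi=2\pi/3.$$

The matrix $(\Delta\chi)I-\nabla^2\chi$ has eigenvalues $12|x|^2-4$ and $4|x|^2-4$. The integral of its trace norm is $16\pi/3$. Therefore,

$$\max_X\|p-f\|\ge1/8.$$

**Example 4.2.** Consider the cone

$$M=\{a\in R^4_+:a_1+a_2=a_3+a_4\}$$

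in its three-dimensional span, and the quadratic map

$$Q(x,y)=\big(2x^2,\ 2y^2,\ (x+y)^2,\ (x-y)^2\big).$$

A nonzero term $a\xi^2$ in a decomposition of $Q$ would contribute to one of the first two components and to one of the last two. Then, $\xi$ would be parallel both to an axis and to a diagonal. Thus, $Q\notin\mathcal S$. These four convex quadratics cannot be approximated by convex piecewise linear functions with $p_1+p_2=p_3+p_4$.

The next theorem measures the gap between convexity and approximability. Under its hypothesis, $\theta=1$ already gives an $M$-convex function.

**Theorem 4.2.** Let $f$ be continuous on $X$, and suppose that both functions $\frac12|x|^2e\pm f$ are $M$-convex. Then,

$$f+\tfrac\theta2|x|^2e$$

is approximable for every $\theta\ge n$. For each $n$, no smaller constant is valid for all $M$, $e$, and $f$.

**Proof.** Let $\chi\ge0$ be a test function with integral $1$, and put $Q=H(f,\chi)$. The hypothesis gives $\|Q\|\le1$. It suffices to prove that $Q+n|\cdot|^2e\in\mathcal S$.

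Let $\operatorname{tr}Q$ be the sum of the values of $Q$ on any orthonormal basis. For $|\xi|=1$, put

$$b(\xi)=\tfrac12\big[(n+2)Q(\xi)-\operatorname{tr}Q\big].$$

Using a basis containing $\xi$, we find

$$\|b(\xi)\|\le\tfrac12[(n+1)+(n-1)]=n.$$

So, $ne+b(\xi)\in M$. The uniform probability measure $\sigma$ on the unit sphere satisfies the standard moment identities

$$n\int\langle\xi,v\rangle^2d\sigma=|v|^2,\qquad n(n+2)\int\langle\xi,v\rangle^2Q(\xi)\,d\sigma=2Q(v)+|v|^2\operatorname{tr}Q.$$

They yield

$$Q(v)+n|v|^2e=n\int\langle\xi,v\rangle^2\big(ne+b(\xi)\big)\,d\sigma.$$

This map belongs to the closed convex cone $\mathcal S$.

For sharpness, let $M$ consist of the pairs $(A,t)$, where $A$ is a symmetric matrix of order $n$ with trace norm at most $t$. Take

$$e=(0,1),\qquad f(x)=\tfrac12(xx^T,0).$$

The hypothesis holds, because $(\pm vv^T,|v|^2)\in M$. The cone $M^*$ is defined in the same way by the spectral norm, so it contains

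$$W(\xi)=\big(|\xi|^2I-2\xi\xi^T,\ |\xi|^2\big).$$

The pairing of $W$ with the Hessian $v\mapsto(vv^T,\theta|v|^2)$ is

$$n-n(n+1)+n\theta=n(\theta-n).$$

Thus, (S) fails for $\theta<n$. □

Raising the degree by one removes the obstruction. For related scalar results on higher-order finite elements, see Wachsmuth (Ref. 11).

**Proposition 4.1.** Every $M$-convex, $M$-continuous function on $X$ is the pointwise limit of an increasing sequence of continuous, piecewise quadratic, $M$-convex functions.

**Proof.** By the dilation and smoothing used in Theorem 3.1, it suffices to approximate uniformly a smooth $M$-convex function $g$ defined near $X$. Fix $\epsilon>0$, and put $G=g+\epsilon|x|^2e$.

Let $J_hG$ be the continuous piecewise quadratic interpolant of $G$ at the vertices and edge midpoints of the triangulation. On each simplex, its errors in value, first derivative, and second derivative are $O(h^3)$, $O(h^2)$, and $O(h)$. Consider

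$$J_hG+\epsilon(I_hq)e.$$

For small $h$, its Hessian on each simplex lies in $\mathcal Q^+$. Its normal derivative jumps across each facet by at least $(2\epsilon h-O(h^2))e\ge0$. Hence, it is $M$-convex. Let $h\to0$ and then $\epsilon\to0$. □

One might hope to derive Theorem 3.1 from the scalar case, by first approximating with functions of the form

$$\ell+\sum_i\varphi_ib_i,\qquad\ell\text{ affine},\quad\varphi_i\text{ real and convex},\quad b_i\in M.\tag{7}$$

This route is closed for every nonsimplicial cone.

**Proposition 4.2.** If $M$ is not simplicial, there is a positively homogeneous, piecewise linear, $M$-convex function on $R^2$ which is not the pointwise limit of a sequence of functions (7) on any neighborhood of the origin.

**Proof.** The cone has more than $k$ extreme rays. Hence, there are generators $a_1,\dots,a_r$ of distinct extreme rays and signs $\sigma_j$ such that

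$$a:=\sum_{\sigma_j=1}a_j=\sum_{\sigma_j=-1}a_j\ne0.$$

Define

$$p(x,y)=\sum_j\max\{0,|y|-j\sigma_jx\}\,a_j-|y|a,\qquad\Gamma_j=\{(x,y):|y|=j\sigma_jx\}.$$

Each $\Gamma_j$ is a pair of noncollinear rays, and different pairs meet only at $0$. The kinks along the $x$-axis cancel. Thus, $p$ is locally affine outside the sets $\Gamma_j$, and its normal derivative jumps across $\Gamma_j$ by a positive multiple of $a_j$. So, $p$ is $M$-convex.

Suppose that $p$ is a limit of functions (7). After scaling, the convergence is uniform on $2D$, where $D$ is the unit disk. Absorb affine minorants into $\ell$, and discard terms vanishing on $2D$. We can then write each remaining term as $t\varphi b$, where $t>0$, $b$ lies in a fixed compact base of $M$, and

$$\varphi\ge\varphi(0)=0,\qquad\int_{2D}\varphi=1.$$

The affine parts stay bounded, since they minorize uniformly bounded functions and agree with them at $0$. Integration then shows that the total weights $\sum t$ stay bounded. The normalized functions $\varphi$ are uniformly bounded and equi-Lipschitz on $D$. By weak compactness of measures,

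$$p=\ell+\int\varphi b\,d\pi(b,\varphi)\qquad\text{on }D,$$

with $\ell$ affine and $\pi$ a finite positive measure.

Consider a segment in $D$ which meets no $\Gamma_i$ with $i\ne j$. The midpoint convexity defect of $p$ on this segment lies in $R_+a_j$. Since this ray is extreme, the defect of $\varphi$ vanishes for almost every $(b,\varphi)$ with $b\notin R_+a_j$.

Apply this to all such segments with rational endpoints. It follows that almost every $\varphi$ is locally affine outside a single set $\Gamma_j$. Its two affine pieces agree on two noncollinear rays, so they coincide. Hence, $p$ is affine on $D$, a contradiction. □

## 5. Perturbation and Dual Functions

In this section, $X$ is a polytope. Consider a linear multiobjective program with parameter $u\in X$:

$$\min Cz,\qquad\text{s.t. }z\in Z,\quad Az=u.\tag{8}$$

Here, $Z$ is a polytope, $A$ and $C$ are linear, and $X\subset AZ$. Its perturbation function assigns to $u$ the set of minimal values of (8) with respect to $M$, as in Tanino and Sawaragi (Ref. 12). We call it single-valued if this set is one point for each $u\in X$.

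An $M$-convex, $M$-continuous function $f$ is itself the perturbation function of a convex program, namely, that of minimizing $f(x)$ subject to $x\in X$ and $x=u$. Apart from the term $-\langle\lambda,u\rangle$, the scalar Lagrangian dual function of this program is

$$d_f(\mu,\lambda)=\min_{x\in X}\big[\langle\mu,f(x)\rangle+\langle\lambda,x\rangle\big],\qquad\mu\in\operatorname{int}M^*,\quad\lambda\in R^n.$$

**Theorem 5.1.** For an $M$-convex, $M$-continuous function $f$ on the polytope $X$, the following statements are equivalent:

(a) $f$ satisfies (S) on $\operatorname{int}X$;

(b) $f$ is the pointwise limit of a sequence of single-valued perturbation functions of programs (8);

(c) there are piecewise linear $M$-convex functions $p_j$ such that $d_{p_j}\to d_f$ pointwise.

**Proof.** Let $p$ be a single-valued perturbation function of (8), and let $\mu\in\operatorname{int}M^*$. Every feasible minimizer of $\langle\mu,Cz\rangle$ gives a minimal value. Hence, $\langle\mu,p\rangle$ is the value function of a scalar linear program, so it is convex and piecewise linear. It follows that $p$ is $M$-convex and piecewise linear.

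Conversely, given such a function $p$, let $Z$ be the convex hull of its graph, and let $A$ and $C$ be the two projections. Then, $Z$ is a polytope, and Jensen's inequality gives $y\ge p(u)$ for all $(u,y)\in Z$. So, $p$ is the perturbation function of (8). Theorem 3.1 now shows that (a) and (b) are equivalent.

Under (a), take the increasing sequence from Theorem 3.1. By compactness of $X$, the minima defining $d_{p_j}$ converge to the minimum defining $d_f$. This gives (c).

Assume (c), fix $\mu\in\operatorname{int}M^*$, and extend $\langle\mu,p_j\rangle$ and $\langle\mu,f\rangle$ by $+\infty$ outside $X$. Their conjugates are finite convex functions converging pointwise, and therefore they epi-converge. Conjugation preserves epi-convergence of proper closed convex functions. Such convergence implies pointwise convergence in the interior of the domain of the limit (Ref. 13, Theorems 7.17 and 11.34). Thus, $p_j\to f$ on $\operatorname{int}X$, and Theorem 3.1 gives (a). □

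When (S) fails, single-valued linear models of the perturbation function cannot converge to it, however many auxiliary variables they use. This holds even though the convex program has only one minimal value for each parameter.

## 6. Homogeneous Multipliers

Let $N\subset R^m$ be a pointed closed convex cone, possibly $\{0\}$. Following Ref. 1, let $Y^+$ be the cone of continuous, positively homogeneous, $M$-convex functions $s:R^m\to R^k$ such that

$$s(z)\le s(z'),\qquad\text{whenever }z'-z\in N.$$

It carries the norm $\max_{|z|\le1}\|s(z)\|$. A positively homogeneous $M$-convex function is subadditive. For such a function, monotonicity is therefore equivalent to $s(-N)\subset-M$.

Put $B=[-1,1]^m$ and $\gamma(z)=\max_\alpha|z_\alpha|$. Since $N$ is pointed, we can fix $\lambda\in R^m$ with

$$\langle\lambda,z\rangle\ge\gamma(z),\qquad z\in N.$$

**Lemma 6.1.** Let $p$ be $M$-convex on $2B$, with $p(2y)\le2p(y)$ for all $y\in B$. Then, the function

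$$\hat p(z)=\gamma(z)\,p(z/\gamma(z)),\qquad\hat p(0)=0,$$

is continuous, positively homogeneous, and $M$-convex. It is piecewise linear if $p$ is.

**Proof.** For $y\in B$ and $0\le r\le1$, convexity gives

$$(2-r)p(y)\le p(ry)+(1-r)p(2y)\le p(ry)+2(1-r)p(y).$$

Hence, $rp(y)\le p(ry)$. This means that $\hat p(z)\le tp(z/t)$ whenever $t>0$ and $t\ge\gamma(z)$.

For nonzero $z$ and $z'$, take $t=\gamma(z)+\gamma(z')$. Then,

$$\hat p(z+z')\le tp\big((z+z')/t\big)\le\hat p(z)+\hat p(z').$$

Together with homogeneity, this proves $M$-convexity. The remaining assertions hold because $p$ is continuous on $B$ and $\gamma$ is linear on the cone over each facet of $B$. □

**Theorem 6.1.** A multiplier $s\in Y^+$ is a norm limit of piecewise linear members of $Y^+$ if and only if it satisfies (S) on $R^m$. The piecewise linear members are dense in $Y^+$ if and only if $m\le2$ or $M$ is simplicial.

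**Proof.** Necessity of (S) follows from Theorem 3.1, applied on cubes.

Suppose that (S) holds, and let $\epsilon>0$. Choose a piecewise linear $M$-convex function $p_0$ with $\|p_0-s\|\le\epsilon$ on $2B$. Since $s(2y)=2s(y)$, the function $p=p_0+3\epsilon e$ satisfies the hypothesis of Lemma 6.1. Moreover,

$$\|\hat p(z)-s(z)\|\le4\epsilon\gamma(z).$$

Set

$$s_\epsilon(z)=\hat p(z)+4\epsilon\langle\lambda,z\rangle e.$$

For $z\in N$, we have $s_\epsilon(-z)\le s(-z)\le0$. Thus, $s_\epsilon$ is a piecewise linear member of $Y^+$, and $s_\epsilon\to s$ as $\epsilon\to0$.

If $M$ is simplicial or $m=1$, Condition (S) is automatic. If $m=2$, interpolate $s$ linearly between consecutive rays of a fine regular fan. For $\mu\in M^*$, the function $\langle\mu,s\rangle$ is the support function of a compact convex plane set. Its interpolant is the support function of the circumscribed polygon with the given normals, so it is convex. The interpolants of $s$ are therefore $M$-convex and converge to $s$. Hence, (S) holds again.

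Finally, let $m\ge3$ and let $M$ be nonsimplicial. By Lemma 2.2, there is $Q\in\mathcal Q^+\setminus\mathcal S$ on $R^{m-1}$. For large $c>0$, Lemma 6.1 applies to

$$p(z)=Q(z_1,\dots,z_{m-1})+ce.$$

For large $c'$, the function $s=\hat p+c'\langle\lambda,\cdot\rangle e$ belongs to $Y^+$. On the facet $z_m=1$ of $B$, it differs from $Q$ by an affine function. By Theorem 3.1, it cannot be approximated even on this facet. □

**Remark 6.1.** Theorem 6.1 concerns the approximation of a prescribed multiplier. It does not assert that a program needs a nonapproximable multiplier in order to have a saddle point.

We close with a geometric form of the theorem. Consider a system of equations

$$\sum_{i=1}^r\alpha_{li}K_i=\sum_{i=1}^r\beta_{li}K_i,\qquad l=1,\dots,L,\tag{9}$$

with nonnegative coefficients and Minkowski addition. Let $V\subset R^r$ be the space of solutions of the same system in real numbers.

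**Corollary 6.1.** Let $K_1,\dots,K_r$ be convex bodies in $R^m$ satisfying (9). They are Hausdorff limits of polytopes satisfying (9) if and only if the vector of their support functions satisfies (S) for the cone $M=V\cap R^r_+$ in $V$. This is always so for $m\le2$. For every $m\ge3$, it fails for some convex bodies satisfying the single equation

$$K_1+K_2=K_3+K_4.$$

**Proof.** The widths of the bodies in a fixed direction form a strictly positive vector in $V$. So, $M$ has nonempty interior in $V$.

For $N=\{0\}$, the cone $Y^+$ consists of the vectors of support functions of nonempty compact convex sets satisfying (9). Its piecewise linear members correspond to polytopes, and norm convergence is Hausdorff convergence. The first two assertions follow from Theorem 6.1.

For the displayed equation, $M$ is the nonsimplicial cone of Example 4.2. Use the last construction in the proof of Theorem 6.1, with $e=(1,1,1,1)$ and $\lambda=0$. The four components of $\hat p$ are positive away from the origin, so they are support functions of convex bodies. These bodies have the required property. □

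## References

1. LUC, D. T., *On Duality Theory in Multiobjective Programming*, Journal of Optimization Theory and Applications, Vol. 43, pp. 557–582, 1984.
2. ZOWE, J., *Subdifferentiability of Convex Functions with Values in an Ordered Vector Space*, Mathematica Scandinavica, Vol. 34, pp. 69–83, 1974.
3. ULUS, F., *Tractability of Convex Vector Optimization Problems in the Sense of Polyhedral Approximations*, Journal of Global Optimization, Vol. 72, pp. 731–742, 2018.
4. CHONÉ, P., and LE MEUR, H. V. J., *Non-Convergence Result for Conformal Approximation of Variational Problems Subject to a Convexity Constraint*, Numerical Functional Analysis and Optimization, Vol. 22, pp. 529–547, 2001.
5. PETRUNIN, A., *Polyhedral Approximations of Riemannian Manifolds*, Turkish Journal of Mathematics, Vol. 27, pp. 173–187, 2003; arXiv:2207.07559.
6. HE, H., LI, Q., ZHOU, C., and ZHOU, X., *Meet-Continuity of Scott Function Spaces*, arXiv:2611.36785, 2026.
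7. AMBROSIO, L., BRENA, C., and CONTI, S., *Functions with Bounded Hessian–Schatten Variation: Density, Variational, and Extremality Properties*, Archive for Rational Mechanics and Analysis, Vol. 247, 2023; arXiv:2302.12554.
8. NASH, J., *$C^1$ Isometric Imbeddings*, Annals of Mathematics, Vol. 60, pp. 383–396, 1954.
9. AUBRUN, G., LAMI, L., PALAZUELOS, C., and PLÁVALA, M., *Entangleability of Cones*, Geometric and Functional Analysis, Vol. 31, pp. 181–205, 2021.
10. ROCKAFELLAR, R. T., *Convex Analysis*, Princeton University Press, Princeton, New Jersey, 1970.
11. WACHSMUTH, G., *Conforming Approximation of Convex Functions with the Finite Element Method*, Numerische Mathematik, Vol. 137, pp. 741–772, 2017.
12. TANINO, T., and SAWARAGI, Y., *Conjugate Maps and Duality in Multiobjective Optimization*, Journal of Optimization Theory and Applications, Vol. 31, pp. 473–499, 1980.
13. ROCKAFELLAR, R. T., and WETS, R. J.-B., *Variational Analysis*, Springer, Berlin, Germany, 1998.
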